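# Convex multiobjective stochastic problems and finitely many distributions: a short proof for weak efficiency and a correction for strict efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Hitaj, Mastrogiacomo, Rocca and Tarsia (2025) concerns convex multiobjective stochastic problems in $\mathbb R^k$ with a weak\*-closed set of admissible vectors of distributions. It relates robust solutions to efficient solutions of a problem built from finitely many of those vectors. We prove its first part, on weak efficiency, by one compactness argument and Helly's theorem. The proof needs neither scalarization nor the original hypothesis on subdifferentials, and it shows that $k+1$ vectors suffice. This number is sharp.

The second part, an equivalence for strict efficiency, is false as stated: we give a counterexample to each implication. We prove a corrected equivalence without further hypotheses, and we recover the original necessary condition in three special cases. We also characterize the weak minimizers of the associated set-valued risk measure.

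**AMS subject classification:** 90C29, 90C15, 52A35, 91B30

**Keywords:** multiobjective optimization, set-valued robustness, Helly's theorem, risk minimization

## 1 Introduction

Let a decision $\mathbf x\in\mathcal X\subseteq\mathbb R^k$ produce a random vector of losses $\varphi(\mathbf x,\omega)\in\mathbb R^n$. Under a vector of probabilities $\mathbb Q=(\mathbb Q_1,\dots,\mathbb Q_n)$, the expected loss is

$$g(\mathbf x,\mathbb Q):=\big(\mathbb E_{\mathbb Q_1}[\varphi_1(\mathbf x,\cdot)],\dots,\mathbb E_{\mathbb Q_n}[\varphi_n(\mathbf x,\cdot)]\big).$$

Suppose that $\mathbb Q$ is only known to lie in a set $\mathcal Q$, whose elements we call *scenarios*. The set approach of Ehrgott et al. (2014) leads to the problem

$$\text{minimize }\ \mathbf F_{\mathcal Q}(\mathbf x):=\{g(\mathbf x,\mathbb Q):\mathbb Q\in\mathcal Q\}\quad\text{s.t. }\mathbf x\in\mathcal X. \tag{RSO}$$

A finite list of scenarios $S=(\mathbb Q^1,\dots,\mathbb Q^r)\in\mathcal Q^r$ gives instead an ordinary multiobjective problem, with objective

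$$\mathbf G_S(\mathbf x):=\big(g(\mathbf x,\mathbb Q^1),\dots,g(\mathbf x,\mathbb Q^r)\big)\in\mathbb R^{nr}.$$

Hitaj et al. (2025, Theorem 13) connect the two problems. They assume convexity in $\mathbf x$, closedness of $\mathcal X$ and $\mathcal Q$, and a formula for the subdifferential of a supremum (their Assumptions 6 and 12). Their theorem has two parts.

**(A)** If $\bar{\mathbf x}$ is robust weakly efficient for (RSO), then it is weakly efficient for some $\mathbf G_S$.

**(B)** A point $\bar{\mathbf x}$ is robust strictly efficient for (RSO) if and only if it is strictly efficient for some $\mathbf G_S$.

Our first aim is a simpler proof of (A). The original proof describes the set order by support functions and forms a scalar function defined by two nested suprema. It then writes a normal-cone optimality condition, expands the subdifferential twice, and averages the resulting measures. We use none of these steps. If every $k+1$ scenarios can be improved simultaneously, then by compactness they can be improved by a uniform margin within a fixed ball. Helly's theorem then gives one decision that improves all scenarios. We include the few lines that prove Helly's theorem.

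Our second aim is to settle (B). It cannot be proved as stated, because **both of its implications are false** under the original assumptions, even for $k=n=1$, finite $\Omega$ and convex $\mathcal Q$. Theorem 6(b) is a corrected equivalence, with one change for each counterexample. The "only if" half of (B) does hold when the expected losses are strictly convex, when $\mathcal Q$ is finite or a polytope, and when the losses are affine and $\mathcal X$ is a polyhedron.

The method is classical. Helly's theorem was applied to systems of convex inequalities by Rockafellar (1965) and Levin (1969), among others. Lemma 5 is a form of Klee's (1953) Helly theorem for open sets, and it is the reduction principle of semi-infinite programming found in Ben-Tal et al. (1979) and Borwein (1981). We claim no novelty for it. Ward (1989) describes efficient sets of convex problems through subproblems with few objectives, and Botte and Schöbel (2019) treat each scenario as a separate objective. Eichfelder and Quintana (2022) approximate set-based robust problems, without convexity, by semi-infinite multiobjective ones. Our contribution is the observation that (A) follows from a scenario-by-scenario comparison, together with the disproof and repair of (B). We know of no other proof of (A) besides the original.

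Section 2 gives the definitions (Subsection 2.1) and the main theorem (Subsection 2.2). Section 3 applies the same lemma to set-valued risk measures. Section 4 contains the counterexamples and shows that $k+1$ is sharp.

## 2 Robust multiobjective stochastic problems

### 2.1 Basic notions and definitions

**Multiobjective optimization.** Between vectors, both $\le$ and $<$ are meant in every component.

**Definition 1** *A point $\bar{\mathbf x}\in\mathcal X$ is weakly efficient for $\mathbf f:\mathcal X\to\mathbb R^m$ if no $\mathbf x\in\mathcal X$ satisfies $\mathbf f(\mathbf x)<\mathbf f(\bar{\mathbf x})$. It is strictly efficient if no $\mathbf x\in\mathcal X\setminus\{\bar{\mathbf x}\}$ satisfies $\mathbf f(\mathbf x)\le\mathbf f(\bar{\mathbf x})$.*

**Set-optimization problems.** Let $\mathbf F$ map $\mathcal X$ to subsets of $\mathbb R^n$.

**Definition 2** *A point $\bar{\mathbf x}\in\mathcal X$ is*

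- *weakly minimal for $\mathbf F$ if no $\mathbf x\in\mathcal X\setminus\{\bar{\mathbf x}\}$ satisfies $\mathbf F(\mathbf x)\subseteq\mathbf F(\bar{\mathbf x})-\operatorname{int}\mathbb R^n_+$;*
- *strictly minimal for $\mathbf F$ if no $\mathbf x\in\mathcal X\setminus\{\bar{\mathbf x}\}$ satisfies $\mathbf F(\mathbf x)\subseteq\mathbf F(\bar{\mathbf x})-\mathbb R^n_+$.*

*For $\mathbf F=\mathbf F_{\mathcal Q}$, these points are called robust weakly efficient and robust strictly efficient, respectively (Ehrgott et al., 2014).*

### 2.2 Reduction of the robust counterpart to finitely many scenarios

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$. Probabilities are regarded as elements of $\mathrm{ba}(\mathbb P)=L^\infty(\mathbb P)^*$. They may be countably additive or only finitely additive.

**Assumption 3**

- The set $\mathcal X\subseteq\mathbb R^k$ is nonempty, closed and convex, and it lies in the interior of a convex set $V$.
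- For each $i$, we have $\varphi_i(\mathbf x,\cdot)\in L^\infty(\mathbb P)$ for all $\mathbf x\in V$, and $\varphi_i(\cdot,\omega)$ is convex on $V$ for all $\omega$.
- The set $\mathcal Q\subseteq\mathrm{ba}(\mathbb P)^n$ consists of vectors of probabilities, and it is nonempty and weak\*-closed.

This is Assumption 6 of Hitaj et al. (2025), whose requirement of finite worst-case expectations holds automatically. We assume neither their Assumption 12 nor convexity of $\mathcal Q$.

Three standard facts will be used throughout. The set $\mathcal Q$ is weak\*-compact, by the Banach–Alaoglu theorem. Each $g(\mathbf x,\cdot)$ is continuous, by the definition of the weak\* topology. Each $g_i(\cdot,\mathbb Q)$ is finite and convex on $V$, and hence continuous on $\mathcal X$.

**Lemma 4 (Helly, 1923)** *If any $k+1$ or fewer members of a family of compact convex sets in $\mathbb R^k$ have a common point, then all members have a common point.*

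**Proof** (Radon, 1921). By compactness it suffices to treat finite families $C_1,\dots,C_m$. Let $m\ge k+2$ and, by induction, choose $\mathbf y_j\in\bigcap_{l\ne j}C_l$ for each $j$. These $m$ points are affinely dependent. Separating the positive and negative coefficients of a dependence gives a point $\mathbf y$ that is a convex combination of the $\mathbf y_j$ in two ways, with disjoint index sets. For each $l$, one of the two combinations omits the index $l$, so $\mathbf y\in C_l$. ■

**Lemma 5** *Let $\mathcal X\subseteq\mathbb R^k$ be closed and convex, and let $T$ be a nonempty compact space. Let $h:\mathcal X\times T\to\mathbb R$ be convex in $\mathbf x$ and continuous in each variable separately. If the system*

$$h(\mathbf x,t)<0\qquad(t\in T)$$

*has no solution in $\mathcal X$, then some $k+1$ of its inequalities, not necessarily distinct, have no common solution in $\mathcal X$.*

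**Proof.** Suppose that every $k+1$ of the inequalities have a common solution. Then the sets

$$O_m:=\bigcup_{\mathbf x\in\mathcal X,\ \|\mathbf x\|\le m}\{t\in T:h(\mathbf x,t)<-1/m\}^{k+1},\qquad m=1,2,\dots,$$

form an increasing open cover of the compact space $T^{k+1}$. Hence $O_m=T^{k+1}$ for some $m$. For this $m$, any $k+1$ of the compact convex sets

$$C_t:=\{\mathbf x\in\mathcal X:\|\mathbf x\|\le m,\ h(\mathbf x,t)\le-1/m\},\qquad t\in T,$$

have a common point. By Lemma 4 some point lies in all of them, and it solves the whole system. ■

**Theorem 6** *Let Assumption 3 hold and let $\bar{\mathbf x}\in\mathcal X$.*

**(a)** *If $\bar{\mathbf x}$ is robust weakly efficient, then it is weakly efficient for $\mathbf G_S$ for some $S\in\mathcal Q^{k+1}$.*

**(b)** *The point $\bar{\mathbf x}$ is robust strictly efficient if and only if, for every compact $K\subseteq\mathcal X\setminus\{\bar{\mathbf x}\}$, there are $r\ge1$ and $S\in\mathcal Q^r$ such that*

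$$\mathbf G_S(\mathbf x)\not\le\mathbf G_{S'}(\bar{\mathbf x})\qquad\text{for all }\mathbf x\in K\text{ and }S'\in\mathcal Q^r. \tag{1}$$

**Proof.** (a) Put

$$h(\mathbf x,\mathbb Q):=\max_{1\le i\le n}\big[g_i(\mathbf x,\mathbb Q)-g_i(\bar{\mathbf x},\mathbb Q)\big],$$

so that $h(\mathbf x,\mathbb Q)<0$ means $g(\mathbf x,\mathbb Q)<g(\bar{\mathbf x},\mathbb Q)$. If some $\mathbf x\in\mathcal X$ satisfied this for all $\mathbb Q\in\mathcal Q$, we would have $\mathbf x\ne\bar{\mathbf x}$ and $\mathbf F_{\mathcal Q}(\mathbf x)\subseteq\mathbf F_{\mathcal Q}(\bar{\mathbf x})-\operatorname{int}\mathbb R^n_+$, contrary to the hypothesis. Lemma 5 therefore gives $S\in\mathcal Q^{k+1}$ such that no $\mathbf x\in\mathcal X$ satisfies $\mathbf G_S(\mathbf x)<\mathbf G_S(\bar{\mathbf x})$.

(b) Since $\mathbf F_{\mathcal Q}(\bar{\mathbf x})$ is compact, $D:=\mathbf F_{\mathcal Q}(\bar{\mathbf x})-\mathbb R^n_+$ is closed. Thus the sets $N_{\mathbb Q}:=\{\mathbf x\in\mathcal X:g(\mathbf x,\mathbb Q)\notin D\}$ are open in $\mathcal X$. Robust strict efficiency says that they cover $\mathcal X\setminus\{\bar{\mathbf x}\}$. Condition (1) says that those with $\mathbb Q$ in the list $S$ cover $K$. Necessity follows by taking a finite subcover of $K$, and sufficiency by taking $K$ to be a single point. ■

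Part (a) is statement (A) with fewer hypotheses and a bound on the length of the list. Part (b) differs from (B) in two ways: $S'$ ranges over all lists, and $S$ may depend on $K$. Section 4 shows that neither change can be dropped. The original necessary condition survives in the following cases.

**Corollary 7** *Let Assumption 3 hold and let $\bar{\mathbf x}$ be robust strictly efficient. Then $\bar{\mathbf x}$ is strictly efficient for some $\mathbf G_S$ under any one of these conditions:*

1. *every $g_i(\cdot,\mathbb Q)$, $\mathbb Q\in\mathcal Q$, is strictly convex on $\mathcal X$;*
2. *$\mathcal Q$ lies in the convex hull of finitely many of its elements;*
3. *$\mathcal X$ is a polyhedron and every $\varphi_i(\cdot,\omega)$ is affine.*

**Proof.** In each case we choose $S$, suppose that some $\mathbf x\in\mathcal X\setminus\{\bar{\mathbf x}\}$ satisfies $\mathbf G_S(\mathbf x)\le\mathbf G_S(\bar{\mathbf x})$, and reach a contradiction.

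1. The point $\bar{\mathbf x}$ is also robust weakly efficient, so take $S$ from Theorem 6(a). Strict convexity gives $\mathbf G_S((\mathbf x+\bar{\mathbf x})/2)<\mathbf G_S(\bar{\mathbf x})$, contrary to the choice of $S$.

2. Let $S$ list those finitely many elements. Linearity in $\mathbb Q$ gives $g(\mathbf x,\mathbb Q)\le g(\bar{\mathbf x},\mathbb Q)$ for all $\mathbb Q\in\mathcal Q$, contrary to robust strict efficiency.

3. Choose $\varepsilon>0$ so that the constraints of $\mathcal X$ that are inactive at $\bar{\mathbf x}$ hold on the closed ball of radius $\varepsilon$ about $\bar{\mathbf x}$. Take $S$ from Theorem 6(b) for $K=\{\mathbf y\in\mathcal X:\|\mathbf y-\bar{\mathbf x}\|=\varepsilon\}$. The point $\mathbf y=\bar{\mathbf x}+\varepsilon(\mathbf x-\bar{\mathbf x})/\|\mathbf x-\bar{\mathbf x}\|$ lies in $K$. Since $\mathbf G_S$ is affine, $\mathbf G_S(\mathbf y)\le\mathbf G_S(\bar{\mathbf x})$, contrary to (1). ■

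## 3 Link with set-valued risk measures

Lemma 5 also yields a finite condition that is both necessary and sufficient, once the scenarios are required to be worst cases. This section is not needed for Theorem 6.

### 3.1 The risk measure and its worst-case pairs

Hitaj et al. (2025, Section 3.2) study the risk measure

$$\mathbf R(\mathbf Y):=\operatorname{cl}\operatorname{co}\{\mathbb E_{\mathbb Q}[-\mathbf Y]:\mathbb Q\in\mathcal Q\}-\mathbb R^n_+.$$

The convex hull of a compact subset of $\mathbb R^n$ is compact. Under Assumption 3, the risk of a decision is therefore

$$\boldsymbol\rho(\mathbf x):=\mathbf R(-\varphi(\mathbf x,\cdot))=\operatorname{co}\mathbf F_{\mathcal Q}(\mathbf x)-\mathbb R^n_+.$$

Minimality for $\boldsymbol\rho$ corresponds to the convex hull efficiency of Bokrantz and Fredriksson (2017). If $\mathcal Q$ is convex, then so is each $\mathbf F_{\mathcal Q}(\mathbf x)$. In that case weak and strict minimality for $\boldsymbol\rho$ are exactly robust weak and strict efficiency.

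**Definition 8** *Fix $\bar{\mathbf x}\in\mathcal X$. Let $\Delta:=\{w\in\mathbb R^n_+:\sum_iw_i=1\}$ and $\sigma(w):=\max_{\mathbb Q\in\mathcal Q}\langle w,g(\bar{\mathbf x},\mathbb Q)\rangle$. We call $(w,\mathbb Q)\in\Delta\times\mathcal Q$ a worst-case pair at $\bar{\mathbf x}$ if $\langle w,g(\bar{\mathbf x},\mathbb Q)\rangle=\sigma(w)$.*

A nonempty finite list of worst-case pairs $(w^j,\mathbb Q^j)$ defines the objective

$$\mathbf H(\mathbf x):=\big(\langle w^1,g(\mathbf x,\mathbb Q^1)\rangle,\dots,\langle w^r,g(\mathbf x,\mathbb Q^r)\rangle\big). \tag{2}$$

### 3.2 Link between risk minimization and finitely many objectives

**Theorem 9** *Let Assumption 3 hold and let $\bar{\mathbf x}\in\mathcal X$.*

**(a)** *The point $\bar{\mathbf x}$ is weakly minimal for $\boldsymbol\rho$ if and only if it is weakly efficient for some objective (2) with $r\le k+1$.*

**(b)** *If $\bar{\mathbf x}$ is strictly efficient for some objective (2), then it is strictly minimal for $\boldsymbol\rho$. The converse holds, with $r\le k+1$, when every $g_i(\cdot,\mathbb Q)$ is strictly convex on $\mathcal X$.*

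**Proof.** *Sufficiency.* If $\boldsymbol\rho(\mathbf x)\subseteq\boldsymbol\rho(\bar{\mathbf x})-\mathbb R^n_+$, then $\langle w^j,g(\mathbf x,\mathbb Q^j)\rangle\le\sigma(w^j)$ for all $j$, that is, $\mathbf H(\mathbf x)\le\mathbf H(\bar{\mathbf x})$. With $\operatorname{int}\mathbb R^n_+$ in place of $\mathbb R^n_+$, the inequalities are strict. This proves sufficiency in both parts.

*Necessity in (a).* For $t=(w,\mathbb Q)\in T:=\Delta\times\mathcal Q$, put $h(\mathbf x,t):=\langle w,g(\mathbf x,\mathbb Q)\rangle-\sigma(w)$. This is continuous in $t$, because $\sigma$ is the support function of a compact set. Let $U:=\boldsymbol\rho(\bar{\mathbf x})-\operatorname{int}\mathbb R^n_+$, an open convex set with $U-\mathbb R^n_+=U$.

For $y\notin U$, separation gives $w\ne0$ with $\langle w,y\rangle\ge\sup_{u\in U}\langle w,u\rangle$. Finiteness of the supremum forces $w\ge0$. After scaling so that $w\in\Delta$, the supremum equals $\sigma(w)$.

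Consequently, if $h(\mathbf x,\cdot)<0$ on $T$, then $\mathbf F_{\mathcal Q}(\mathbf x)\subseteq U$, and hence $\boldsymbol\rho(\mathbf x)\subseteq U$. Also $\mathbf x\ne\bar{\mathbf x}$, since worst-case pairs exist. Weak minimality excludes such an $\mathbf x$. By Lemma 5 there are $t_0,\dots,t_k$ such that the system $h(\mathbf x,t_j)<0$, $0\le j\le k$, has no solution in $\mathcal X$.

We have $h(\bar{\mathbf x},t_j)\le0$ for all $j$. The set $J:=\{j:h(\bar{\mathbf x},t_j)=0\}$ is therefore nonempty, and it indexes worst-case pairs. If some $\mathbf x\in\mathcal X$ had $h(\mathbf x,t_j)<0$ for all $j\in J$, then by convexity $\bar{\mathbf x}+s(\mathbf x-\bar{\mathbf x})$ would satisfy all $k+1$ inequalities for small $s>0$. So $\bar{\mathbf x}$ is weakly efficient for the objective (2) formed from the pairs $t_j$, $j\in J$.

*Necessity in (b).* A strictly minimal point is weakly minimal, so take $\mathbf H$ from (a). Its components are strictly convex, and the midpoint argument of Corollary 7 gives strict efficiency. ■

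**Remark 10** For convex $\mathcal Q$ and strictly convex expected losses, Theorem 9(b) shows that (B) becomes true when $\mathbf G_S$ is replaced by (2).

## 4 Illustrative examples

In all three examples $\Omega$ is finite, $\mathbb P$ is uniform, $n=1$ and $\mathcal X=V=\mathbb R^k$. The set $\mathcal Q$ is closed and the losses are convex, so Assumption 3 holds. Put $f(\mathbf x):=\max_{\mathbb Q\in\mathcal Q}g(\mathbf x,\mathbb Q)$. A point is robust weakly efficient exactly when it minimizes $f$, and robust strictly efficient exactly when it is the only minimizer.

In the first two examples $k=1$, $\mathcal Q$ is convex and $g$ is differentiable in $x$. Assumption 12 of Hitaj et al. (2025) then reads

$$\partial f(x)=\operatorname{co}\{\partial_xg(x,\mathbb Q):\mathbb Q\in\mathcal Q,\ g(x,\mathbb Q)=f(x)\}. \tag{3}$$

This holds wherever $f$ is differentiable, because each maximizing $g(\cdot,\mathbb Q)$ touches $f$ from below. We only have to check it at the kinks of $f$.

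### 4.1 The condition in (B) is not sufficient

Let $\Omega=\{1,2\}$, $\varphi(x,1)=(x-1)^2$ and $\varphi(x,2)=(x+1)^2$. Let $\mathcal Q$ consist of all probabilities $(q,1-q)$. Then

$$g(x,\mathbb Q)=x^2+2(1-2q)x+1,\qquad f(x)=(|x|+1)^2.$$

The only kink is $x=0$. There every scenario is maximizing, and the slopes $2(1-2q)$ fill $[-2,2]=\partial f(0)$. Thus (3) holds.

Let $S$ consist of the single scenario $q=1$. The point $\bar x=1$ is strictly efficient for $\mathbf G_S(x)=(x-1)^2$. But $f(0)=1<4=f(1)$, so $\bar x$ is not even robust weakly efficient. In particular, it is not enough to require (1) for $S'=S$.

### 4.2 The condition in (B) is not necessary

Let $\Omega=\{1,2,3\}$, $\varphi(x,1)=x^2$, $\varphi(x,2)=-x$ and $\varphi(x,3)=0$. Take the compact convex set of probabilities

$$\mathcal Q=\{(a,b,1-a-b):0\le a\le\tfrac12,\ a^2\le b\le a/2\}.$$

Then $g(x,\mathbb Q)=ax^2-bx$. For $0\le x\le1$ the maximum over $\mathcal Q$ is attained at $(a,b)=(x/2,x^2/4)$. For all other $x$ it is attained at $(1/2,1/4)$. Hence

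$$f(x)=\begin{cases}x^3/4,&0\le x\le1,\\ x^2/2-x/4,&\text{otherwise.}\end{cases}$$

Both one-sided derivatives at $1$ equal $3/4$, so the only kink is $x=0$. There every scenario is maximizing, and the slopes $-b$ fill $[-1/4,0]=\partial f(0)$. Thus (3) holds. Since $f(x)>0=f(0)$ for $x\ne0$, the point $\bar x=0$ is robust strictly efficient.

Now let $S$ be any finite list of scenarios, with parameters $(a_j,b_j)$. Choose $x>0$ smaller than every nonzero $a_j$. For every $j$,

$$g(x,\mathbb Q^j)\le a_jx(x-a_j)\le0=g(0,\mathbb Q^j).$$

So $\bar x=0$ is not strictly efficient for any $\mathbf G_S$. In particular, the list in Theorem 6(b) cannot be chosen independently of $K$.

**Remark 11** These examples locate the gap in the original proof of (B). Its last step transfers uniqueness of the minimizer from a supremum to a finite weighted sum, whereas the first-order condition used there transfers only minimality. The implication from the finite problem back to (RSO) is not argued.

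### 4.3 The number $k+1$ is sharp

Let $\Omega=\{0,\dots,k\}$, and let $\mathcal Q$ consist of the $k+1$ point masses. Put $\varphi(\mathbf x,j)=x_j$ for $j\ge1$ and $\varphi(\mathbf x,0)=-(x_1+\dots+x_k)$. These linear forms sum to zero, so $f\ge0$ and $\bar{\mathbf x}=0$ is robust weakly efficient. Any $k$ of the forms are linearly independent, so they can be made negative simultaneously. Hence no list of $k$ scenarios satisfies the conclusion of Theorem 6(a).

## References

Ben-Tal, A., Ben-Israel, A. and Rosinger, E. (1979). A Helly-type theorem and semi-infinite programming. In *Constructive Approaches to Mathematical Models*, pp. 127–135. Academic Press.

Bokrantz, R. and Fredriksson, A. (2017). Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization. *European Journal of Operational Research*, 262(2), pp. 682–692.

Borwein, J. M. (1981). Direct theorems in semi-infinite convex programming. *Mathematical Programming*, 21, pp. 301–318.

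Botte, M. and Schöbel, A. (2019). Dominance for multi-objective robust optimization concepts. *European Journal of Operational Research*, 273(2), pp. 430–440.

Ehrgott, M., Ide, J. and Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239(1), pp. 17–31.

Eichfelder, G. and Quintana, E. (2022). Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations. arXiv:2212.14018.

Helly, E. (1923). Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 32, pp. 175–176.

Hitaj, A., Mastrogiacomo, E., Rocca, M. and Tarsia, M. (2025). Multiobjective stochastic problems and their connections with set-valued risk measures. Preprint, August 30, 2025.

Klee, V. (1953). The critical set of a convex body. *American Journal of Mathematics*, 75, pp. 178–188.

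Levin, V. L. (1969). Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. *Mathematics of the USSR-Sbornik*, 8, pp. 235–247.

Radon, J. (1921). Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen*, 83, pp. 113–115.

Rockafellar, R. T. (1965). Helly's theorem and minima of convex functions. *Duke Mathematical Journal*, 32, pp. 381–397.

Ward, J. (1989). Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, 14(2), pp. 249–257.
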